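# A Stein Phenomenon in the Plane for One-Shot Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-shot optimization places $\lambda$ candidates around an estimate of the optimum and keeps the best one. Suppose that the error of the estimate is standard Gaussian and that the design is optimally tuned for this error. Can another strategy do better wherever the optimum lies? For one candidate, Stein's theorem says that this happens exactly in dimension $d\ge3$. We show that with two candidates it happens already for $d=2$, and that with three candidates the threshold is $d=3$ again. For every $\lambda$ and $d$ we give a formula for the largest total gain. In the plane it is $2\pi$ times the largest eigenvalue gap of the error covariance of an optimal Gaussian quantizer. We also show that mirrored sampling can be improved in the stochastic order, at every even budget and for every $d\ge2$, by turning one pair towards the origin.

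## 1 Introduction

We study the search for the minimizer $\theta\in\mathbb R^d$ of the sphere function by $\lambda$ parallel evaluations. The candidates are usually spread around an estimate $\mu$ of $\theta$. Meunier, Doerr, Rapin and Teytaud [13], following Cauwet et al. [7], analyzed this problem when $\theta-\mu\sim\mathcal N(0,I_d)$. For growing, sub-exponential budgets, they proved that independent Gaussian candidates should have a variance of order $\log(\lambda)/d$. They compared this reduction to Stein's phenomenon.

The two effects are of different kinds. The result of [13] tunes a design which is then translated to $\mu$, whatever $\mu$ is. Stein's theorem [15] says that, for $\lambda=1$ and $d\ge3$, *all* such translated designs can be beaten for every $\theta$. The comparison therefore raises a question: **does one-shot optimization have a Stein phenomenon of its own, and in which dimension does it start?**

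***Our Theoretical Results.*** The starting dimension depends on the budget, and not monotonically: it is $3,2,3$ for $\lambda=1,2,3$.

For $\lambda=2$, the best translated design is $\mu\pm\sqrt{2/\pi}\,u$, where $u$ is any fixed unit vector. For every $d\geq2$ and every $\theta$, it is beaten by the *aligned pair*
$$\mu\pm\sqrt{2/\pi}\;\frac{\mu}{\|\mu\|}.\tag{1}$$
No shrinkage is involved, since the center and the length of the pair are unchanged. In the plane, we prove that (1) cannot be improved in turn.

For a general budget, an improvement exists in the plane if and only if some optimal $\lambda$-point quantizer of the Gaussian has a non-isotropic error covariance. We prove matching upper and lower bounds on its total size. If the candidates are required to be i.i.d., the starting dimension is $3$ for every budget.

***Related Work.*** Reporting several estimates and scoring the closest one is called list estimation by Zlatanov et al. [18], who relate it to quantization of the posterior. In the Gaussian model, a translated optimal quantizer is minimax [12]. We ask whether it is admissible.

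General admissibility theorems for location problems are due to Brown [4] and, in the plane, to Brown and Fox [5]. They rest on uniqueness of the best equivariant rule. Uniqueness fails here whenever $\lambda,d\ge2$, because a design can be rotated. Blackwell [1] and Farrell [8] observed, in non-Gaussian problems on the line, that such ties can cause inadmissibility. In our problem ties do not decide the matter: they are present both for $\lambda=2$ and for $\lambda=3$.

Brown and Hwang [6] proved that the single estimate $\mu$ cannot be improved in the stochastic order of the Euclidean error, in any dimension. Theorem 1 shows that the corresponding statement for two estimates is false for all $d\ge2$.

## 2 Problem Statement and Related Work

The optimum $\theta$, written $x^*$ in [13], is fixed and unknown. We observe $\mu\sim\mathcal N(\theta,I_d)$, choose $x_1,\dots,x_\lambda$, and incur the regret $\min_i\|x_i-\theta\|^2$. We write $Z=\theta-\mu$, and $\varphi$ for its density.

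***Designs.*** A *design* is a probability distribution $P$ on tuples $C=(c_1,\dots,c_\lambda)$ of points of $\mathbb R^d$. Put
$$\ell_C(z)=\min_i\|z-c_i\|^2,\qquad L_P(z)=\mathbb E_{C\sim P}\,\ell_C(z),\qquad F(P)=\mathbb E\,L_P(Z).$$
We consider three classes $\mathcal P$ of designs:

- $\mathcal P_{\rm Gauss}$: i.i.d. points from $\mathcal N(\nu,\sigma^2I_d)$, with $\nu\in\mathbb R^d$ and $\sigma\ge0$;
- $\mathcal P_{\rm iid}$: i.i.d. points from an arbitrary distribution;
- $\mathcal P_{\rm all}$: all designs.

The first class contains the samplers of [13]. The second is studied by Pronzato and Zhigljavsky [14]. Each class is stable under translations, orthogonal maps and dilations. Let $V=\min_{P\in\mathcal P}F(P)$, and call the minimizers *optimal*. They exist by Lemma 2.

***Strategies.*** A *strategy in $\mathcal P$* is a Markov kernel $\delta$ assigning a design $\delta_\mu\in\mathcal P$ to each $\mu$. Its expected regret is
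$$R(\theta,\delta)=\int L_{\delta_\mu}(\theta)\,\varphi(\theta-\mu)\,d\mu .$$
The *translated design* $\mu+P$ uses the points $\mu+c_i$ with $C\sim P$. Its regret has the same distribution as in the model of [13], and $R\equiv F(P)$.

A strategy is *admissible in $\mathcal P$* if no strategy in $\mathcal P$ has an expected regret that is at most as large for all $\theta$ and smaller for some $\theta$. If $R(\cdot,\delta)\le V$ everywhere, we define the *total gain*
$$G(\delta)=\int_{\mathbb R^d}\big(V-R(\theta,\delta)\big)\,d\theta .$$

***Optimal Quantizers.*** An *optimal quantizer* is a tuple $C$ minimizing $\mathbb E\,\ell_C(Z)$. Let $q_C(z)$ be the point of $C$ nearest to $z$, with ties broken by index. The error covariance of an optimal quantizer is
$$S(C)=\mathbb E\big[(Z-q_C(Z))(Z-q_C(Z))^\top\big].$$
As for lattices [17], we call $C$ *white* if $S(C)$ is a multiple of the identity. For a symmetric $2\times2$ matrix, let $\operatorname{gap}$ denote the larger eigenvalue minus the smaller one. This is a seminorm. For $d=2$ we set
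$$\Delta_\lambda=\max\{\operatorname{gap}S(C):\ C\text{ is an optimal $\lambda$-point quantizer}\}.$$

Two known results will be used to evaluate $\Delta_\lambda$.

- **(Q2)** The optimal two-point quantizers of $\mathcal N(0,I_d)$ are the pairs $\pm\sqrt{2/\pi}\,u$ with $\|u\|=1$ ([9, Theorem 2], [11, Example 4.20]).
- **(Q3)** For $d\geq2$, the optimal three-point quantizers are the centered equilateral triangles of circumradius $3\sqrt3/(2\sqrt{2\pi})$ (Gou and Long [10, Theorem 1]).

The proof of (Q3) is computer-assisted. We need it only for our statements about $\lambda=3$.

## 3 Theoretical Results

We first give an explicit improvement of mirrored sampling [3]. We then state a sufficient condition for improving on an optimal design, followed by a matching upper bound. Sec. 3.1 explains the ideas, and the appendices contain the full proofs.

**Theorem 1 (Alignment improves mirrored sampling).** *Let $d\ge2$ and $\lambda=2n$. Let $\xi_1,\dots,\xi_n$ be spherically symmetric random vectors, independent of each other and of $\mu$. Let $Y$ be the regret of the points $\mu\pm\xi_j$. Let $Y'$ be the regret when $\xi_1$ is replaced by $\|\xi_1\|\,\mu/\|\mu\|$. Then*
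$$\mathbb P[Y'\le t]\ \ge\ \mathbb P[Y\le t]\qquad\text{for all }\theta\in\mathbb R^d,\ t>0 .$$
*If $\xi_j\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma>0$, the inequality is strict for all $\theta$ and $t$. If $n=1$ and $\|\xi_1\|$ is a positive constant, then $\mathbb EY'<\mathbb EY$ for all $\theta$.*

The comparison therefore holds simultaneously for all objective functions that increase with the distance to the optimum. The origin may be replaced by any point chosen independently of $\mu$.

**Theorem 2 (Sufficient conditions for an improvement).** *Let $\lambda\geq1$.*

*(a) Let $d\ge3$, let $\mathcal P$ be any of the three classes, and put $\varepsilon=(d-2)V/d$. There are an optimal design $P$ and a constant $A$ such that translating $P$ to $\big(1-\frac{\varepsilon}{A^2+\|\mu\|^2}\big)\mu$ gives*
$$R(\theta,\delta)\le V-\frac{\varepsilon^2}{2(A^2+\|\theta\|^2)}\qquad\text{for all }\theta .$$

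*(b) Let $d=2$, $\mathcal P=\mathcal P_{\rm all}$ and $\Delta_\lambda>0$. There is a strategy $\delta$, which only rotates an optimal quantizer about $\mu$, such that $R(\theta,\delta)<V$ for all $\theta$ and $G(\delta)=2\pi\Delta_\lambda$.*

Part (a) is an adaptation of Stein's argument, whereas part (b) has no analogue for one candidate. The next theorem shows that no way of moving or deforming the design gains more than these rotations.

**Theorem 3 (Upper bound for the gain).** *Let $d\le2$, and let $\delta$ be a strategy in one of the three classes $\mathcal P$, with $R(\cdot,\delta)\le V$. If $d=2$ and $\mathcal P=\mathcal P_{\rm all}$, then $G(\delta)\le2\pi\Delta_\lambda$. In all other cases $G(\delta)=0$.*

**Corollary 1 (Classification).** *For every $\lambda$, the maximum of the total gain is attained and has the following value.*

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
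| $\mathcal P_{\rm Gauss}$ and $\mathcal P_{\rm iid}$ | $0$ | $0$ | $\infty$ |
| $\mathcal P_{\rm all}$ | $0$ | $2\pi\Delta_\lambda$ | $\infty$ |

*A translated optimal design is admissible in its class if and only if the entry is $0$. When the entry is finite, every strategy attaining it is admissible in its class.*

*Proof.* The table follows from Theorems 2 and 3. Finite expected regrets are continuous in $\theta$ by Lemma 1. Hence any improvement of a strategy with finite total gain has a strictly larger total gain. This gives both admissibility statements. ∎

**Corollary 2 (Two and three candidates).** *In $\mathcal P_{\rm all}$, the translated optimal pair is admissible if and only if $d=1$, and the translated optimal triple is admissible if and only if $d\le2$. For $d=\lambda=2$, the maximal total gain is $4$. The aligned pair (1) attains it and is admissible.*

*Proof.* By (Q2), the error covariance of an optimal pair in the plane has eigenvalues $1-2/\pi$ and $1$. Thus $2\pi\Delta_2=4$. By (Q3), that of an optimal triple commutes with a rotation of order three, so $\Delta_3=0$. The aligned pair satisfies $R<V$ by Theorem 1, and its total gain is $4$ by Eq. (5) in Appendix C. Now apply Corollary 1. ∎

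### 3.1 Proof Sketches

A mirrored pair performs well when its axis is close to the direction of the error $Z$. Condition on $\|Z\|=r$. The line through $0$ and $\mu$ then makes a stochastically smaller angle with $Z$ than a fixed line does, which gives Theorem 1.

In the plane, the two angles have exactly the same distribution when $r<\|\theta\|$. Rotating a quantizer with the direction of $\mu$, up to a random sign, therefore changes the expected regret by a rapidly decaying function of $\theta$. For the best orientation, the integral of this function is $-2\pi\Delta_\lambda$. Replacing the origin by a widely spread random point makes the change negative everywhere.

For Theorem 3 we use Blyth's method [2] and average the regret against a slowly varying weight $e^\psi$. The gradient of $\psi$ shifts the posterior, which does not affect its quantization error. The Hessian of $\psi$ makes the posterior slightly elliptic, and a quantizer that is not white can profit from this. In the plane, we can make the weighted integral of $|\operatorname{tr}\nabla^2\psi|$ tend to $0$ while that of $\operatorname{gap}\nabla^2\psi$ tends to $4\pi$. This produces the same constant as the construction.

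## 4 Exact Performance Comparisons

### 4.1 Two Candidates on the Sphere Function

For $d=\lambda=2$, the expected regrets have closed forms.

| Strategy | At $\theta=0$ | Supremum over $\theta$ |
|---|---|---|
| Both candidates at $\mu$ | $2$ | $2$ |
| Independent Gaussian, best $\sigma^2=2/\sqrt3-1$ | $\sqrt3\approx1.732$ | $\sqrt3$ |
| Mirrored Gaussian, best $\sigma=1/2$ | $3/2$ | $3/2$ |
| The same, aligned | $(5-\pi)/2\approx0.929$ | $3/2$ |
| Translated optimal pair | $2-2/\pi\approx1.363$ | $2-2/\pi$ |
| Aligned pair (1) | $2/\pi\approx0.637$ | $2-2/\pi$ |

Indeed, independent standard Gaussian vectors in the plane satisfy $\mathbb E|\langle Z,Z'\rangle|=1$. Writing a minimum as the mean minus half the absolute difference gives $2+2\sigma^2-\sigma\sqrt{\sigma^2+2}$ for independent sampling, and $2+2\sigma^2-2\sigma$ for mirrored sampling. At $\theta=0$, an aligned pair has regret $(\|Z\|-\|\xi_1\|)^2$. By the equality case of Lemma 4, its advantage vanishes as $\|\theta\|\to\infty$.

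### 4.2 Randomly Rotated Quadratic Functions

Let $d\geq2$ and $f(x)=(x-\theta)^\top\Lambda(x-\theta)$. Here $\Lambda$ is a fixed positive semidefinite matrix conjugated by an independent uniform orthogonal matrix, as for a randomly rotated Cigar function. The better value of $f$ on the pair $\mu\pm au$, with $a>0$ and $\|u\|=1$, is
$$Z^\top\Lambda Z+a^2u^\top\Lambda u-2a|Z^\top\Lambda u|.$$
Let $B\in[0,\pi/2]$ be the angle between the lines $\mathbb RZ$ and $\mathbb Ru$, and take their bisectors as the first two coordinate axes. Since $\Lambda_{11}$ and $\Lambda_{22}$ are exchangeable,
$$\mathbb E_\Lambda|Z^\top\Lambda u|=\tfrac12\|Z\|\;\mathbb E\max\{(\Lambda_{11}+\Lambda_{22})\cos B,\ |\Lambda_{11}-\Lambda_{22}|\}.$$
This is nonincreasing in $B$, and the averages of the other two terms do not depend on $u$. By Lemma 4, the direction $u=\mu/\|\mu\|$ is at least as good in expectation as any fixed direction, for every $\theta$ and every spectrum.

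## 5 Conclusions and Future Work

One-shot optimization has a Stein phenomenon that remains after the design has been optimally tuned. For i.i.d. sampling it starts in dimension three. For general designs, the freedom to rotate the design can lower the threshold to two. The maximal total gain in the plane is exactly $2\pi\Delta_\lambda$.

The formula holds for all budgets, but we have evaluated $\Delta_\lambda$ only for $\lambda\le3$. Any planar quantizer with a rotational symmetry of order at least three is white. Thus $\Delta_4=0$ if centered squares are the only optimal four-point quantizers, as computations suggest [9,10]. We do not know whether $\Delta_\lambda>0$ for infinitely many $\lambda$. Another open direction is alignment in iterative methods, where the previous center is a natural reference point but is not independent of the current error.

## Appendix A: Relevant Properties of Designs

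Throughout, $K$ is a finite constant that may change from line to line. For $F(P)<\infty$, define
$$M(P)=\mathbb E\big[L_P(Z)\,(ZZ^\top-I_d)\big].$$

**Lemma 1 (Growth and continuity).** *We have $L_P(z)\le2F(P)+2\|z\|^2+2d$, and hence $\|M(P)\|\le K(1+F(P))$. If $R(\cdot,\delta)$ is finite everywhere, then it is continuous.*

*Proof.* For the first claim, average the inequality $\ell_C(z)\le2\ell_C(Z)+2\|z-Z\|^2$. For the second, write
$$R(\theta,\delta)=e^{-\|\theta\|^2/2}\iint\ell_C(\theta)\,e^{\langle\theta,\mu\rangle}\,\delta_\mu(dC)\,\varphi(\mu)\,d\mu .$$
For $\theta$ in a cube with vertices $\theta_j$, we have
$$\ell_C(\theta)e^{\langle\theta,\mu\rangle}\le\sum_j(2\ell_C(\theta_j)+K)\,e^{\langle\theta_j,\mu\rangle}.$$
The right side is integrable, so dominated convergence applies. ∎

**Lemma 2 (Compactness).** *Let $\mathcal P$ be one of the three classes, and let $P_n\in\mathcal P$ satisfy $F(P_n)\to V=\inf_{\mathcal P}F$. There is $P\in\mathcal P$ with $F(P)=V$ such that $M(P_n)\to M(P)$ along a subsequence. Moreover, $V>0$.*

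*Proof.* Compactify $\mathbb R^d$ by a point $\infty$. For each $z$, the map $C\mapsto\ell_C(z)$ extends continuously, with values in $[0,\infty]$. Along a subsequence, $P_n$ converges weakly to some $P$. Then $L_P\le\liminf L_{P_n}$ pointwise, and Fatou's lemma gives $F(P)\le V$. In the two i.i.d. classes, the points remain i.i.d. under $P$.

We check that $P\in\mathcal P$. For $\mathcal P_{\rm all}$ and $\mathcal P_{\rm iid}$, suppose that some point equals $\infty$ with positive probability. Replace each such point by an independent standard Gaussian point. The new design belongs to the class. Since $\ell_C(Z)>0$ almost surely, its value of $F$ is strictly below $F(P)\le V$, a contradiction.

For $\mathcal P_{\rm Gauss}$, unbounded parameters $(\nu_n,\sigma_n)$ would force all points to equal $\infty$ under $P$, giving $F(P)=\infty$. Hence the parameters converge along a subsequence.

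In all cases $P\in\mathcal P$, so $V=F(P)>0$. By dominated convergence, $\mathbb E(L_P-L_{P_n})_+(Z)\to0$. Together with $F(P_n)\to F(P)$, this gives $\mathbb E|L_P-L_{P_n}|(Z)\to0$. The uniform growth bound of Lemma 1 then yields $M(P_n)\to M(P)$. ∎

**Lemma 3 (Optimal designs).**

*(i) In $\mathcal P_{\rm Gauss}$ and $\mathcal P_{\rm iid}$, every optimal design is invariant under orthogonal maps, so that $M(P)$ is a multiple of $I_d$.*

*(ii) In $\mathcal P_{\rm all}$, the optimal designs are the mixtures of optimal quantizers, and they satisfy $M(P)=2\,\mathbb E_{C\sim P}S(C)$. At least one of them is invariant under orthogonal maps.*

*Proof.* (i) For i.i.d. points with distribution $Q$,
$$L_P(z)=\int_0^\infty\big(1-Q(\mathbb B(z,r))\big)^\lambda\,2r\,dr,\tag{2}$$
where $\mathbb B(z,r)$ is the ball of center $z$ and radius $r$.

The non-central $\chi^2$ distribution is strictly stochastically increasing in its non-centrality parameter. So for $Q=\mathcal N(0,\sigma^2I_d)$, the value $L_P(z)$ is a strictly increasing function of $\|z\|$; this is also clear for $\sigma=0$. By the same fact, $\mathbb EL_P(Z-\nu)$ is minimal only at $\nu=0$. This settles $\mathcal P_{\rm Gauss}$.

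In $\mathcal P_{\rm iid}$ it suffices to show that the optimal $Q$ is unique. For $\lambda=1$ it is the point mass at $0$. For $\lambda\ge2$ we use the convexity of (2), as in [14]. Since $x\mapsto(1-x)^\lambda$ is strictly convex on $[0,1]$, two minimizers $Q,Q'$ agree on $\mathbb B(z,r)$ for almost all $(z,r)$. Thus $(Q-Q')*\mathbf 1_{\mathbb B(0,r)}=0$ almost everywhere, for some $r>0$. The Fourier transform of this indicator is analytic, and hence nonzero on a dense set. Therefore $Q=Q'$.

(ii) The first claim holds because $F$ is linear in $P$. An invariant optimal design is obtained by applying a uniform orthogonal matrix to an optimal quantizer.

Each point of an optimal quantizer is the centroid of its cell, so $\mathbb E[(Z-q_C(Z))\,q_C(Z)^\top]=0$. The function $\ell_C$ is locally Lipschitz, with gradient $2(z-q_C(z))$ almost everywhere. Gaussian integration by parts gives
$$\mathbb E[\ell_C(Z)(ZZ^\top-I_d)]=2\,\mathbb E[(Z-q_C(Z))Z^\top]=2S(C).\tag{3}$$
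Averaging over $C$ completes the proof. ∎

Lemmas 2 and 3(ii) also show that the maximum defining $\Delta_\lambda$ is attained.

## Appendix B: Proof of Theorem 1 (Alignment)

**Lemma 4 (Angle comparison).** *Let $d\ge2$, and let $W$ be uniform on the sphere of radius $r>0$ about $0$. Let $B\in[0,\pi/2]$ be the angle between the lines $\mathbb RW$ and $\mathbb R(\theta+W)$. Let $B_0$ be the angle between $\mathbb RW$ and a fixed line. For all $b\in(0,\pi/2)$,*
$$\mathbb P[B\le b]\ge\mathbb P[B_0\le b].$$
*The inequality is strict if $r>\|\theta\|$. It is an equality if $d=2$ and $r<\|\theta\|$.*

*Proof.* If $\theta=0$, then $B=0$. Otherwise put $k=r/\|\theta\|$, and let $\omega\in(0,\pi)$ be the angle between the vectors $W$ and $\theta$. Its density is proportional to $\sin^{d-2}\omega$.

Take $\mathbb R\theta$ as the fixed line. Then $B_0\le b$ means $\omega\in(0,b]\cup[\pi-b,\pi)$. This set has the smallest probability among all subsets of $(0,\pi)$ of length $2b$.

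The components of $\theta+W$ parallel and orthogonal to $W$ have lengths $\|\theta\|\,|k+\cos\omega|$ and $\|\theta\|\sin\omega$. So $B\le b$ is equivalent to $\sin\omega\cos b\le|k+\cos\omega|\sin b$, that is, to
$$\sin(\omega-b)\le k\sin b\qquad\text{or}\qquad\sin(\omega+b)\le-k\sin b .$$

If $k<1$, put $c=\arcsin(k\sin b)\in(0,b)$. The condition becomes
$$\omega\in(0,b+c]\cup[\pi-b+c,\pi).$$
This set has length $2b$, which proves the inequality. For $d=2$ the angle $\omega$ is uniform, so equality holds.

If $k\ge1$, the first condition holds on $(0,2b]$. If $k>1$, it holds on a strictly larger interval. ∎

*Proof of Theorem 1.* Write $\mu=\theta+W$, and condition on $\|W\|=r$ and $\|\xi_1\|=a$. The regret of the first pair is distributed as $r^2+a^2-2ra\cos B_0$ before alignment, and as $r^2+a^2-2ra\cos B$ after it.

Let $Y_0$ be the regret of the other pairs, with $Y_0=\infty$ if $n=1$. By spherical symmetry, its distribution given $(W,\xi_1)$ depends only on $r$. Hence
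$$\mathbb P[Y'>t\mid r,a]=\mathbb P[Y_0>t\mid r]\cdot\mathbb P[r^2+a^2-2ra\cos B>t],$$
and the same formula holds for $Y$ with $B_0$ in place of $B$. Lemma 4 gives the stated inequality.

In the Gaussian case, the first factor is positive. Alignment strictly decreases the second factor when $r>\|\theta\|$ and $(r-a)^2<t<r^2+a^2$. This event has positive probability, so the inequality is strict.

Finally, for $n=1$ and constant $a>0$, Lemma 4 gives $\mathbb E\cos B>\mathbb E\cos B_0$ whenever $r>\|\theta\|$. Hence $\mathbb EY'<\mathbb EY$. ∎

## Appendix C: Proof of Theorem 2 (Sufficient Conditions)

***Part (a).*** We follow the shrinkage argument of [15,16]. Let $P$ be an invariant optimal design, as given by Lemma 3, and put $e(z)=z-\mathbb E_{C\sim P}\,q_C(z)$. Using $q_C(z)$ as a candidate for the point $z+v$ gives
$$L_P(z+v)\le L_P(z)+2\langle e(z),v\rangle+\|v\|^2.\tag{4}$$
By Jensen's inequality and Lemma 1, $\|e(z)\|\le K(1+\|z\|)$. By invariance, $\mathbb Ee(Z)=0$ and $\mathbb E[e(Z)Z^\top]=\kappa I_d$ for some $\kappa$.

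The class is stable under dilations, so $s\mapsto\mathbb E\|Z-s\,q_C(Z)\|^2$ is at least $V$, with equality at $s=1$. Thus $\mathbb E\langle Z-q_C(Z),q_C(Z)\rangle=0$, which gives $\kappa=V/d$.

For $A\ge1$, let $w(x)=(A^2+\|x\|^2)^{1/2}$ and $g(x)=x/w(x)^2$. With constants independent of $A$,
$$\operatorname{div}g\ge(d-2)w^{-2},\qquad\|g\|^2\le w^{-2},\qquad\|\nabla^2g\|+\|\nabla (w^{-2})\|\le Kw^{-3}.$$
Also $w(\theta)\le(1+\|y\|)\,w(\theta-y)$, since $w\ge1$ is $1$-Lipschitz. Taylor's formula therefore gives
$$\mathbb E\langle e(Z),g(\theta-Z)\rangle\le-\kappa\operatorname{div}g(\theta)+Kw(\theta)^{-3},$$
$$\mathbb E\|g(\theta-Z)\|^2\le w(\theta)^{-2}+Kw(\theta)^{-3}.$$

The strategy has expected regret $\mathbb EL_P\big(Z+\varepsilon g(\theta-Z)\big)$, where $\varepsilon=(d-2)\kappa>0$. By (4),
$$R(\theta,\delta)-V\le-\varepsilon^2w(\theta)^{-2}+Kw(\theta)^{-3}\le-(\varepsilon^2-K/A)\,w(\theta)^{-2}.$$
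It remains to take $A\ge\max(1,2K/\varepsilon^2)$. ∎

***Part (b).*** Identify $\mathbb R^2$ with $\mathbb C$. Take an optimal quantizer $C$ attaining $\Delta_\lambda$, rotated so that $S_{11}-S_{22}=-\Delta_\lambda$.

*Step 1: alignment with the origin.* Put $u=\mu/|\mu|$. Let $\delta^0$ use either the tuple $\mu+uC$ or the tuple $\mu-uC$, each with probability $1/2$. For $\lambda=2$, this is the aligned pair (1).

Let $\ell^\circ(r)$ be the mean of $\ell_C$ on the circle of radius $r$, and set
$$h(z)=\tfrac12\big(\ell_C(z)+\ell_C(-z)\big)-\ell^\circ(|z|).$$
The function $h$ is even, has mean zero on each centered circle, and grows at most quadratically. Write $\mu=\theta+W$. Since $\mathbb E\ell^\circ(|W|)=V$,
$$D(\theta):=R(\theta,\delta^0)-V=\mathbb E\,h(W\bar u).$$

Condition on $|W|=r<|\theta|$, and reduce the argument of $W\bar u$ modulo $\pi$ to $(-\pi/2,\pi/2]$. Its absolute value is uniform by Lemma 4. Its distribution is symmetric, by reflection in the line $\mathbb R\theta$. So it is uniform, and the conditional mean of $h(W\bar u)$ is zero. Consequently
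$$D(\theta)=\mathbb E\big[h(W\bar u)\,\mathbf 1_{\{|W|\ge|\theta|\}}\big],\qquad|D(\theta)|\le Ke^{-|\theta|^2/4}.$$

*Step 2: the integral of $D$.* By Fubini's theorem we may fix $W$, with $|W|=r$, and first integrate over $|\theta|\le r$. Then $\mu$ ranges over the disc of radius $r$ centered at $W$. In polar coordinates, with $\beta=\arg(W\bar u)$, this disc is described by $|\beta|\le\pi/2$ and $|\mu|\le2r\cos\beta$. The inner integral equals
$$\int_{-\pi/2}^{\pi/2}h(re^{i\beta})\,2r^2\cos^2\beta\,d\beta=\frac{r^2}2\int_0^{2\pi}\ell_C(re^{i\beta})\cos2\beta\,d\beta .$$
Here we used $2\cos^2\beta=1+\cos2\beta$ and the fact that $h$ is even with circular mean zero. Averaging over $r$ and applying (3), we obtain
$$\int D(\theta)\,d\theta=\pi\,\mathbb E\big[\ell_C(Z)(Z_1^2-Z_2^2)\big]=2\pi(S_{11}-S_{22})=-2\pi\Delta_\lambda.\tag{5}$$

*Step 3: a random reference point.* Draw an independent point $X$ with density $f_\eta(x)\propto e^{-\eta|x|}$. Define $\delta$ as $\delta^0$, but with $u=(\mu-X)/|\mu-X|$. Given $X$, its expected regret is $V+D(\theta-X)$. Since $|f_\eta(\theta-y)/f_\eta(\theta)-1|\le e^{\eta|y|}-1$,
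$$R(\theta,\delta)-V=\int D(y)f_\eta(\theta-y)\,dy\le f_\eta(\theta)\Big(-2\pi\Delta_\lambda+\int|D(y)|\,(e^{\eta|y|}-1)\,dy\Big).$$
By the decay of $D$, the last integral tends to $0$ as $\eta\to0$. For small $\eta$ we thus have $R(\theta,\delta)<V$ for every $\theta$. Convolution with a probability density preserves integrals, so $G(\delta)=2\pi\Delta_\lambda$. ∎

## Appendix D: Proof of Theorem 3 (Upper Bound for the Gain)

For $d=2$, put $m=2\Delta_\lambda$ if $\mathcal P=\mathcal P_{\rm all}$, and $m=0$ otherwise. By Lemma 3, every optimal design satisfies $\operatorname{gap}M(P)\le m$. We must prove that $G(\delta)\le\pi m$ for $d=2$, and that $G(\delta)=0$ for $d=1$.

*Step 1: a slowly varying weight.* Fix $\alpha\in(0,1)$ and $T\ge1$, and let
$$\psi(y)=-\alpha\log(1+\|y\|^2)-2\log(1+\|y\|^2/T^2),\qquad p=e^\psi .$$
The function $p$ is integrable, and the derivatives of $\psi$ of orders one to three are bounded. Constants $K$ may depend on $\alpha$, $T$ and $V$, but not on $\mu$, on the design, or on the scale $s$ introduced next.

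As $s\downarrow0$, we have $p(s\theta)\uparrow1$. Since $V-R\ge0$, monotone convergence and Fubini's theorem give
$$G(\delta)=\lim_{s\downarrow0}\int J_s(\mu)\,d\mu,\qquad J_s(\mu)=\int\big(V-L_{\delta_\mu}(\theta)\big)\,\varphi(\theta-\mu)\,p(s\theta)\,d\theta.\tag{6}$$

*Step 2: an expansion that is uniform over designs.* Fix $\mu$, and put
$$y=s\mu,\qquad b=s\nabla\psi(y),\qquad H=\nabla^2\psi(y),\qquad\rho(v)=\psi(y+sv)-\psi(y)-\langle b,v\rangle .$$
Let $P\in\mathcal P$ be the translate of $\delta_\mu$ by $-(\mu+b)$. The substitution $\theta=\mu+b+z$ gives the exact identity
$$J_s(\mu)=p(y)\,e^{\|b\|^2/2}\,I,\qquad I=\mathbb E\big[(V-L_P(Z))\,e^{\rho(b+Z)}\big].$$
If $F(P)=\infty$, then $L_P\equiv\infty$ and $I=-\infty$. We may therefore assume that $F(P)$ is finite.

Taylor's formula gives
$$\|b\|\le Ks,\qquad|\rho(v)|\le Ks^2\|v\|^2,\qquad\big|\rho(v)-\tfrac{s^2}2v^\top Hv\big|\le Ks^3\|v\|^3 .$$
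Hence, for all sufficiently small $s$, uniformly in $\mu$ and $z$,
$$\big|e^{\rho(b+z)}-1-\tfrac{s^2}2z^\top Hz\big|\le Ks^3e^{\|z\|^2/4}.$$
With Lemma 1, this yields
$$I\le\big(V-F(P)\big)\Big(1+\frac{s^2}2\operatorname{tr}H\Big)-\frac{s^2}2\operatorname{tr}\big(HM(P)\big)+Ks^3\big(1+F(P)\big).\tag{7}$$
In particular,
$$I\le-(F(P)-V)(1-Ks^2)+Ks^2.\tag{8}$$

If $d=1$, then (8) gives $J_s(\mu)\le Ks^2p(s\mu)$ for small $s$. The integral in (6) is at most $Ks$, so $G(\delta)=0$. From now on, $d=2$.

*Step 3: only nearly optimal designs contribute.* Fix $\eta>0$. By Lemma 2, there is $\tau\in(0,1]$ such that, for $P\in\mathcal P$,
$$F(P)\le V+\tau\quad\Longrightarrow\quad\operatorname{gap}M(P)\le m+\eta .$$

If $F(P)>V+\tau$, then (8) gives $I\le0$ for small $s$.

If $F(P)\le V+\tau$, the first term of (7) is nonpositive for small $s$. Lemma 1 gives $|\operatorname{tr}M(P)|\le4K_0$, where $K_0$ depends only on $V$. For symmetric $2\times2$ matrices, the Cauchy–Schwarz inequality applied to the traceless parts gives
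$$|\operatorname{tr}(HM)|\le\tfrac12|\operatorname{tr}H|\,|\operatorname{tr}M|+\tfrac12\operatorname{gap}H\,\operatorname{gap}M .$$

In both cases we obtain, for small $s$ and uniformly in $\mu$,
$$I\le s^2\Big(\frac{m+\eta}4\operatorname{gap}H+K_0|\operatorname{tr}H|\Big)+Ks^3 .$$
Insert this into (6) and use $d\mu=s^{-2}dy$. Letting $s\to0$ and then $\eta\to0$ gives
$$G(\delta)\le\frac m4\int p\,\operatorname{gap}(\nabla^2\psi)\,dy+K_0\int p\,|\operatorname{tr}\nabla^2\psi|\,dy.\tag{9}$$

*Step 4: evaluation of the integrals.* The Hessian of the second term of $\psi$ has operator norm at most $4/T^2$. Moreover,
$$\int p\,dy\le\int\|y\|^{-2\alpha}(1+\|y\|^2/T^2)^{-2}\,dy=O_\alpha(T^{2-2\alpha}).$$
So this term contributes $O_\alpha(T^{-2\alpha})$ to (9).

With $v=\|y\|^2$, the Hessian of the first term of $\psi$ has gap $4\alpha v/(1+v)^2$ and trace $-4\alpha/(1+v)^2$. Since $p\le(1+v)^{-\alpha}$, its contributions to the two integrals in (9) are at most
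$$\pi\int_0^\infty\frac{4\alpha v\,dv}{(1+v)^{2+\alpha}}=\frac{4\pi}{1+\alpha}\qquad\text{and}\qquad\pi\int_0^\infty\frac{4\alpha\,dv}{(1+v)^{2+\alpha}}=\frac{4\pi\alpha}{1+\alpha}.$$
Letting $T\to\infty$ gives
$$G(\delta)\le\frac{\pi m+4\pi K_0\,\alpha}{1+\alpha}.$$
The constant $K_0$ does not depend on $\alpha$, so letting $\alpha\to0$ proves $G(\delta)\le\pi m$. ∎
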